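# The Acceleration Threshold for Nearly Convex Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated proximal gradient (APG) methods can be safeguarded so that they converge on nonconvex programs and keep their speed on convex ones. This leaves open how far from convex an objective may be before the speed is lost. We answer the question for distance in the uniform norm. Let $F=f+g$, where $\nabla f$ is $L$-Lipschitz and both terms may be nonconvex. Suppose that the initial gap is at most $\Delta$ and that $F$ is within $\delta$ of an unknown convex function. For fixed $L$ and $\Delta$, the dimension-free oracle complexity of finding an $\epsilon$-critical point changes at $\delta\asymp\epsilon^2/L$. If $\delta=o(\epsilon^2)$, a monitored APG needs at most $\epsilon^{-1-o(1)}$ calls, which is the convex exponent. If $\delta=O(\epsilon^2)$, a randomized APG still attains an exponent strictly below 2. If $\delta/\epsilon^2\to\infty$, however slowly, every randomized first-order algorithm needs $\epsilon^{-2+o(1)}$ calls in high dimension, even when $g=0$.

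## 1 Introduction

Many problems in sparse learning, low rank learning and statistical estimation have the form

$$\min_{x\in\mathbb R^d}F(x)=f(x)+g(x),\tag{1}$$

where $f$ is smooth and $g$ has a computable proximal mapping. For convex $f$ and $g$, APG [2] is quadratically faster than the proximal gradient method (PG). Li and Lin [1] added a monitor to APG. With it, accumulation points are critical for nonconvex $f$ and $g$, and the $O(1/k^2)$ rate is retained in the convex case. Ghadimi and Lan [3] gave guarantees of this kind for convex $g$.

These guarantees describe two extremes, whereas the reason to run APG on a nonconvex problem is the hope that the problem is close enough to convex for momentum to help. Known results between the extremes use a small bound on negative curvature or a Lipschitz Hessian [4, 5], or a gradient that points towards a minimizer [9]. A perturbation can violate all of these conditions while barely changing the values of the objective. The capped-$l_1$ penalty used in [1] is bounded but has concave kinks. Similarly, a nonconvex empirical risk can be uniformly close to a convex population risk.

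We therefore measure nonconvexity by the uniform distance $\delta$ to a convex function, a notion going back to Hyers and Ulam [10]. The closest algorithmic work [11, 12, 13] uses a perturbed function to optimize the underlying one, mainly from function values and with tolerances that depend on the dimension. Here the first-order information is exact, we seek a critical point of $F$ itself, and the bounds are dimension-free. Two ratios govern the problem:

$$N=\frac{L\Delta}{\epsilon^2},\qquad \sigma=\frac{L\delta}{\epsilon^2}.$$

They express the initial gap and the nonconvexity in units of the decrease made by one gradient step.

Table 1: Oracle calls needed to find an $\epsilon$-critical point. Here $c$ and $C$ are absolute constants. The third row rescales the instance of [6], which is a bounded function plus a convex quadratic.

| Source | Assumption | Calls |
|---|---|---|
| PG | any $\sigma$ | $O(N)$ |
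| [7, 8] | $\sigma=0$, $g=0$, deterministic methods | $\Theta(\sqrt N)$ |
| [6] | $\sigma\ge C$ | $\Omega(\min\{\sigma,N\})$ |
| Theorem 1 | $\sigma\le c/K^2$, integer $K\ge1$ | $O(K^3N^{1/2+2^{-K-1}})$ |
| Theorem 2 | fixed $\sigma\ge1$ | $O_\sigma(N^{1-c/\sigma})$ |
| Theorem 3 | fixed $\sigma\ge C$ | $\Omega_\sigma(N^{1-C\sigma^{-1/3}})$ |
| Theorem 3 | $\sigma\ge C\log^2N$ | $\Omega(N/\log^2N)$ |

For $0<\sigma\le\sqrt N$, the earlier bounds known to us leave the whole range between $\sqrt N$ and $N$ open. Our contributions are as follows.

1. We prove that a perturbation the size of a constant number of gradient steps can bring the complexity exponent arbitrarily close to that of general nonconvex programming. This holds for all randomized first-order algorithms.
2. We give two APG-type algorithms for nonconvex $f$ and $g$. The exponent of the first tends to the convex one as $\sigma\to0$. The second beats PG by a power of $N$ for every fixed $\sigma$. Hence $\epsilon^2/L$ is exactly the scale at which acceleration is lost.

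All proofs are in the Supplementary Material.

## 2 Preliminaries

### 2.1 Basic Assumptions

We assume that $\nabla f$ is $L$-Lipschitz, that $g$ is proper and lower semicontinuous, and that the starting point satisfies $F(x_0)-\inf F\le\Delta$. The norm is Euclidean. A point $x$ is *$\epsilon$-critical* if $\operatorname{dist}(0,\partial F(x))\le\epsilon$, where $\partial F$ is the limiting subdifferential.

**Definition 1.** *$F$ is $\delta$-convex if $\varphi\le F\le\varphi+\delta$ for some convex $\varphi:\mathbb R^d\to(-\infty,+\infty]$.*

Such a function satisfies, for every convex combination,

$$F\Big(\sum_i\pi_ix_i\Big)\le\sum_i\pi_iF(x_i)+\delta.\tag{2}$$

### 2.2 Oracle Complexity

An algorithm knows $L,\Delta,\delta,\epsilon$ but not $\varphi$. A call at $x$ returns $f(x)$, $\nabla f(x)$, $g(x)$ and a fixed selection from $\operatorname{prox}_{\alpha g}(x)$ for a chosen $\alpha<1/L$.

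By rescaling we take $L=\epsilon=1$, so that $\Delta=N$ and $\delta=\sigma$. We assume $N\ge1$. Let $Q(N,\sigma)$ be the least number of calls with which, in every dimension, some randomized algorithm outputs a 1-critical point with probability at least $1/2$ on every instance. It is nondecreasing in both arguments. The positive absolute constants $c,C$ may change from line to line.

### 2.3 Review of the Proximal Gradient Step

Define

$$z(y)=\operatorname{prox}_{g/4}\big(y-\tfrac14\nabla f(y)\big),\qquad \xi(y)=4(y-z(y))+\nabla f(z(y))-\nabla f(y).$$

**Lemma 1.** *Let $z=z(y)$ and $\xi=\xi(y)$. Then $\xi\in\partial F(z)$ and*

$$\|\xi\|\le5\|y-z\|,\qquad\langle\xi,y-z\rangle\ge3\|y-z\|^2,\qquad F(z)\le F(y)-\tfrac32\|y-z\|^2.\tag{3}$$

*If $F$ is $\sigma$-convex, then for all $u$,*

$$F(u)\ge F(z)+\langle\xi,u-z\rangle-4\sqrt\sigma\,\|u-z\|-\sigma.\tag{4}$$

A *walk* is a sequence of PG steps $y\leftarrow z(y)$. If a step of a walk has $\|\xi\|\le1$, the whole algorithm stops and outputs $z$. By (3), every other step has length greater than $1/5$ and lowers $F$ by at least $0.3$ times its length. In particular, $Q(N,\sigma)=O(N)$.

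## 3 APGs for Nearly Convex Programs

### 3.1 APG on a Ball

Inequality (4) says that $\xi$ behaves like a subgradient with an error of order $\sqrt\sigma$. Our building block is an APG in the extragradient form of [16], with the auxiliary sequence projected onto a ball. Its analysis follows the usual treatment of inexact oracles [14, 15].

**Algorithm 1** $\mathrm{APG}(x_0,R,T)$

1. Let $B=B(x_0,R)$ be the closed ball, and set $v_0=x_0$.
2. For $k=0,\dots,T-1$, set
$$y_k=\frac{kx_k+2v_k}{k+2},\qquad x_{k+1}=z(y_k),\qquad v_{k+1}=\operatorname{Proj}_B\Big(v_k-\frac{k+1}{10}\,\xi(y_k)\Big).$$
3. Return $x_T$.

**Lemma 2.** *Let $F$ be $\sigma$-convex. For any center $x_0\in\mathbb R^d$ and any $u\in B$,*

$$F(x_T)+\operatorname{dist}(x_T,B)\le F(u)+\frac{10R^2}{T^2}+16\sqrt\sigma R+C(1+\sigma)T.\tag{5}$$

### 3.2 Monitored APG

As in [1], a monitor tests for sufficient descent. Here it tests a whole run of APG, and the required decrease is proportional to the radius. A rejected run certifies that no steep path of that length starts at the current point. We then reduce the radius and require a slightly steeper descent.

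For an integer $K\ge1$ and a large absolute constant $C_1$, put

$$m=\frac1{4K+4},\qquad\beta_j=\frac{2^{K+1}-2^j}{2^{K+1}-1},\qquad R_j=\frac{C_1N^{\beta_j}}{m^3},\qquad T_j=\Big\lceil\sqrt{80R_j/m}\,\Big\rceil.$$

**Algorithm 2** Monitored APG

1. Set $x=x_0$.
2. For $j=1,\dots,K$, repeat the following until the first rejection. Compute $x^+=\mathrm{APG}(x,R_j,T_j)$. If
$$F(x^+)+\operatorname{dist}(x^+,B(x,R_j))\le F(x)-jmR_j,$$
set $x=x^+$. Otherwise reject $x^+$.
3. Walk from $x$ until the algorithm stops.

**Theorem 1.** *Under the assumptions of Section 2.1, let $F$ be $\sigma$-convex with $\sigma\le c/K^2$. Then Algorithm 2 finds a 1-critical point within $CK^3N^{1/2+2^{-K-1}}$ calls.*

For large $N$, this gives $O(\sqrt N(\log\log N)^3)$ calls when $\sigma\le c/(\log\log N)^2$.

### 3.3 Subspace APG

For large $\sigma$, the term $16\sqrt\sigma R$ in (5) exceeds the decrease that a walk of length $R$ guarantees. We must use a much smaller ball and predict where to center it. We search in the span of earlier directions, in the spirit of sequential subspace optimization [17]. The directions come from occasional long walks at several scales.

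For $\sigma\ge1$, put

$$\eta=\frac1{1000\sqrt\sigma},\quad h=\Big\lceil\frac8{\eta^2}\Big\rceil,\quad M=\Big\lceil\frac{256h^2}{\eta^4}\Big\rceil,\quad b=N^{1/(h+3)},\quad R=b^2,\quad\gamma_j=b^{j+2}.$$

The algorithm proceeds in rounds. Let $x$ be the starting point of the current round, and let $1\le j\le h$. The *anchor* $w_j$ is the earliest starting point of a round at which $\lfloor(F(x_0)-F(\cdot))/\gamma_j\rfloor$ has the same value as at $x$. *Probe $j$* walks from $w_j$ until its total length $\ell_j$ is at least $20\gamma_j/\eta$. If it ends at $z_j$, its direction is $u_j=(z_j-w_j)/\ell_j$.

**Algorithm 3** Subspace APG

Start with $x=x_0$ and $h$ empty lists. Repeat the following round.

1. Let $V$ be the span of all the lists. For each $\zeta$ in a smallest $\eta$-net of the unit ball of $V$, compute $x^+=\mathrm{APG}(x+R\zeta,\,2\eta R,\,\lceil b\rceil)$.
2. If some $x^+$ satisfies $F(x^+)\le F(x)-\frac1{10}\max\{R,\|x^+-x\|\}$, set $x=x^+$ and end the round.
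3. Otherwise the round is *stuck*. Select each $j$ independently with probability $b^{-j}$. For each selected $j$, run probe $j$ and append $u_j$ to list $j$. Empty any list that reaches $M$ entries. Then walk from $x$ until the length is at least $R$, and let $x$ be the endpoint.

**Theorem 2.** *Under the assumptions of Section 2.1, let $F$ be $\sigma$-convex with $\sigma\ge1$, and let $N$ be sufficiently large in terms of $\sigma$. Then Algorithm 3 finds a 1-critical point within $C_\sigma N^{1-c/\sigma}$ calls in expectation, where $C_\sigma$ depends only on $\sigma$.*

The constant $C_\sigma$ is exponential in a power of $\sigma$, so Theorem 2 is a statement about the exponent rather than a practical method.

## 4 Lower Bounds

Our main result shows that the deterioration with $\sigma$ is unavoidable.

**Theorem 3.** *The following bounds hold, even for $g=0$ and coercive $f$, in dimension polynomial in $N$.*

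1. *If $C\le\sigma\le N$, then $Q(N,\sigma)\ge c\,(N/\sqrt\sigma)^{1-C\sigma^{-1/3}}$.*
2. *If $N\ge C$ and $\sigma\ge C\log^2N$, then $Q(N,\sigma)\ge cN/\log^2N$.*

Theorems 1–3, Markov's inequality and monotonicity in $\sigma$ give the threshold.

**Corollary 1.** *Fix $L$ and $\Delta$, and let $\epsilon\to0$ with $\delta=\delta(\epsilon)$. If $\delta=o(\epsilon^2)$, then $Q\le\epsilon^{-1-o(1)}$. Moreover, $Q=\epsilon^{-2+o(1)}$ if and only if $\delta/\epsilon^2\to\infty$.*

### 4.1 Concealing Part of a Gradient

A smooth perturbation of amplitude $G^2$ can cancel a gradient component of norm about $G$. We therefore look for a convex function whose slope is at most $G$ in the undiscovered coordinates, but at least 1 in the discovered coordinates together with the next block. It is convenient to describe its negative.

Split the coordinates of $\mathbb R^D$ into $n$ blocks. Let $\Pi_k$ be the projection onto the first $k$ blocks, with $\Pi_0=0$.

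**Definition 2.** *A continuous, concave, coordinatewise nondecreasing function $\psi:\mathbb R_+^D\to[0,1]$ with $\psi(0)=0$ is an $(n,G,s)$-chain if the following hold for all $y\ge0$ and $1\le k\le n$.*

- (C1) $\psi(y)\le\psi(\Pi_{k-1}y)+G\|y-\Pi_{k-1}y\|$.
- (C2) *If $\|y-\Pi_{k-1}y\|<s$, every supergradient $a$ of $\psi$ at $y$ satisfies $\|\Pi_ka\|\ge1$.*

**Lemma 3.** *There is an absolute constant $C_0$ with the following property. If an $(n,G,s)$-chain exists with $G\ge2$ and $s\le1$, then $Q(C_0G/s,\,C_0G^2)\ge n$.*

The proof uses the zero-chain and random rotation methods of [6, 18], and gates based on tail norms as in [19].

### 4.2 A Long Chain with Bounded $G$

The familiar dyadic representation of prefix sums (see, e.g., [20]) gives a chain with $G\approx\log n$, which proves part 2 of Theorem 3. The main difficulty is to make $G$ independent of $n$ while keeping $s$ close to $1/n$.

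We pass an interval $[p,q]$ through a tree. The lower end records the progress made, and the upper end limits the progress available to the next subtree. Fix $0<\eta\le1/4$ and an integer $h\ge1$. Put

$$\omega=\frac{\sqrt5-1}2,\qquad\theta=(1-\eta)\omega,\qquad\kappa=\frac3{\eta^{3/2}\sqrt h},$$

so that $\omega+\omega^2=1$. We define maps $(p',q')=\mathcal G_i(p,q,y)$ recursively.

For $i=0,1$, the vector $y$ is a single *leaf* coordinate $t$, and

$$q'=\min\{p+3t,\,q\},\qquad p'=\omega p+\omega^2q'.\tag{6}$$

For $i\ge2$, write $y=(y^L,y^R,t)$, where $t$ is an *internal* coordinate, and set

$$\begin{aligned}(p_1,q_1)&=\mathcal G_{i-1}(p,q,y^L/\theta),\\ (p_2,q_2)&=\mathcal G_{i-2}(p_1,q_1,y^R/\theta),\\ r&=\min\{p+\kappa t,\,q\},\\ p'&=\theta p_2+(1-\theta-\eta\omega^2)p+\eta\omega^2r,\\ q'&=\theta q_2+(1-\theta)r.\end{aligned}\tag{7}$$

Coordinates are ordered as written. Block $k$ consists of the $k$-th leaf and the internal coordinates immediately following it.

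An algorithm that leaves an internal coordinate small narrows the interval by a constant factor, but it also leaves a slope in that coordinate. After $\eta h$ such omissions the slopes have total norm at least 1. Until then, the interval has lost a factor of at most $4^{\eta h}$.

**Lemma 4.** *The first output $\psi(y)$ of $\mathcal G_h(0,1,y)$ is an $(n,G,s)$-chain with*

$$n\ge\omega^{1-h},\qquad G=5\eta^{-3/2},\qquad s=\tfrac13\theta^h4^{-\eta h}.$$

**Remark.** It matters that the convex function is unknown. Suppose that $f$ is convex and $0\le g\le\sigma$, as for a convex loss with a capped-$l_1$ penalty. The method of [8] achieves $\|\nabla f(x_T)\|^2\le C(f(x_0)-\inf f)/T^2$, so it finds $x$ with $\|\nabla f(x)\|\le0.1$ in $O(\sqrt{N+\sigma})$ calls. A walk of length $\ell$ from $x$ then satisfies $0.3\ell\le0.1\ell+\sigma$. Thus $O(\sqrt N+\sigma)$ calls suffice. For $\sigma=\log N$, access to this splitting reduces the complexity from $N^{1-o(1)}$ to $O(\sqrt N)$.

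## 5 Conclusions

We have located the amount of nonconvexity, in the uniform norm, that dimension-free acceleration can tolerate. The convex exponent survives when $\delta=o(\epsilon^2/L)$, and some polynomial acceleration survives when $\delta=O(\epsilon^2/L)$. Beyond that scale, PG is optimal up to a factor $N^{o(1)}$.

We have not determined the exact exponent of $N$ for a fixed $\sigma>0$. For large $\sigma$, its distance from 1 lies between $c/\sigma$ and $C\sigma^{-1/3}$. For small $\sigma$, it is at most $1/2+2^{-c/\sqrt\sigma}$, and we do not know whether it equals $1/2$.

## References

[1] H. Li and Z. Lin. Accelerated proximal gradient methods for nonconvex programming. NIPS, 2015.

[2] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM J. Imaging Sci., 2009.

[3] S. Ghadimi and G. Lan. Accelerated gradient methods for nonconvex nonlinear and stochastic programming. Math. Program., 2016.

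[4] Y. Carmon, J. Duchi, O. Hinder and A. Sidford. Accelerated methods for nonconvex optimization. SIAM J. Optim., 2018.

[5] Y. Carmon, J. Duchi, O. Hinder and A. Sidford. "Convex until proven guilty": dimension-free acceleration of gradient descent on non-convex functions. ICML, 2017.

[6] Y. Carmon, J. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.

[7] Y. Carmon, J. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points II: first-order methods. Math. Program., 2021.

[8] D. Kim and J. Fessler. Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions. J. Optim. Theory Appl., 2021.

[9] J. Hermant. Acceleration for Polyak-Łojasiewicz functions with a gradient aiming condition. arXiv:2602.10022, 2026.

[10] D. Hyers and S. Ulam. Approximately convex functions. Proc. Amer. Math. Soc., 1952.

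[11] A. Belloni, T. Liang, H. Narayanan and A. Rakhlin. Escaping the local minima via simulated annealing: optimization of approximately convex functions. COLT, 2015.

[12] A. Risteski and Y. Li. Algorithms and matching lower bounds for approximately-convex optimization. NIPS, 2016.

[13] C. Jin, L. Liu, R. Ge and M. Jordan. On the local minima of the empirical risk. NeurIPS, 2018.

[14] A. d'Aspremont. Smooth optimization with approximate gradient. SIAM J. Optim., 2008.

[15] O. Devolder, F. Glineur and Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. Math. Program., 2014.

[16] R. Monteiro and B. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. SIAM J. Optim., 2013.

[17] G. Narkiss and M. Zibulevsky. Sequential subspace optimization method for large-scale unconstrained problems. Technical report, Technion, 2005.

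[18] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. NIPS, 2016.

[19] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro and B. Woodworth. Lower bounds for non-convex stochastic optimization. Math. Program., 2023.

[20] C. Dwork, M. Naor, T. Pitassi and G. Rothblum. Differential privacy under continual observation. STOC, 2010.

# Supplementary Material

## A Upper Bounds

### A.1 Proof of Lemma 1

The point $z$ minimizes $g(u)+\langle\nabla f(y),u-y\rangle+2\|u-y\|^2$. Comparing it with $u=y$ and using the descent lemma gives the last inequality in (3). The first two follow from $\|\xi-4(y-z)\|\le\|y-z\|$.

Comparing it with a general $u$ gives

$$g(u)\ge g(z)+\langle4(y-z)-\nabla f(y),u-z\rangle-2\|u-z\|^2.$$

Adding the quadratic lower bound for $f$ at $z$, we obtain

$$F(u)\ge F(z)+\langle\xi,u-z\rangle-\tfrac52\|u-z\|^2.$$

Hence $\xi\in\partial F(z)$. Apply this inequality at $z+t(u-z)$ with $0<t\le1$, and use (2):

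$$F(u)\ge F(z)+\langle\xi,u-z\rangle-\tfrac52t\|u-z\|^2-\sigma/t.$$

The choice $t=\min\{1,\sqrt\sigma/\|u-z\|\}$ gives (4). If $\sigma=0$, let $t\to0$. ∎

### A.2 Proof of Lemma 2

We may assume $F(u)<\infty$. Put

$$a_k=\frac{k+1}{10},\quad A_k=\frac{k(k+1)}{20},\quad e_k=\|y_k-x_{k+1}\|,\quad d_k=\operatorname{dist}(x_k,B),\quad S=\sum_{k<T}(k+1)e_k.$$

Then $A_{k+1}=A_k+a_k$ and $A_{k+1}y_k=A_kx_k+a_kv_k$.

Since $v_k\in B$, we have $d_{k+1}\le\frac k{k+2}d_k+e_k$. As $d_0=0$, this gives $(k+1)d_{k+1}\le(k-\frac13)d_k+(k+1)e_k$ for all $k$. Summing,

$$Td_T+\tfrac13\sum_{k<T}d_k\le S.\tag{8}$$

Write $\xi=\xi(y_k)$. Apply (4) at $x_k$ with weight $A_k$, omitting this term when $k=0$, and at $u$ with weight $a_k$:

$$A_kF(x_k)+a_kF(u)\ge A_{k+1}F(x_{k+1})+A_{k+1}\langle\xi,y_k-x_{k+1}\rangle+a_k\langle\xi,u-v_k\rangle-E_k.$$

Both $\|x_k-v_k\|$ and $\|u-y_k\|$ are at most $2R+d_k$, so we may take

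$$E_k=4\sqrt\sigma\big(2a_k(2R+d_k)+A_{k+1}e_k\big)+\sigma A_{k+1}.$$

The projection satisfies

$$\tfrac12\|v_{k+1}-u\|^2\le\tfrac12\|v_k-u\|^2+a_k\langle\xi,u-v_k\rangle+\tfrac12a_k^2\|\xi\|^2.$$

By (3), $A_{k+1}\langle\xi,y_k-x_{k+1}\rangle-\frac12a_k^2\|\xi\|^2\ge(k+1)^2e_k^2/40$. Sum over $k$ and use Cauchy–Schwarz:

$$A_T(F(x_T)-F(u))\le\frac{R^2}2+\sum_{k<T}E_k-\frac{S^2}{40T}.$$

By (8),

$$\sum_{k<T}E_k+A_Td_T\le16\sqrt\sigma RA_T+\sigma TA_T+(3\sqrt\sigma+1)TS.$$

Finally, $(3\sqrt\sigma+1)TS-S^2/(40T)\le10(3\sqrt\sigma+1)^2T^3$. Dividing by $A_T\ge T^2/20$ proves (5). ∎

### A.3 Proof of Theorem 1

Choose $c$ so that $16\sqrt\sigma\le m/4$. We have $10R_j^2/T_j^2\le mR_j/8$. For large $C_1$, we also have $C(1+\sigma)T_j\le mR_j/8$ and $\sigma\le mR_j/4$. Thus the total error in (5) at level $j$ is at most $mR_j/2$.

Let the rejection at level $j$ occur at $\bar x_j$. Lemma 2 gives $F(u)\ge F(\bar x_j)-(j+\frac12)mR_j$ on $B(\bar x_j,R_j)$. For $u$ outside this ball, apply (2) at the point where the segment from $\bar x_j$ to $u$ crosses the boundary. We obtain, for all $u$,

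$$F(u)\ge F(\bar x_j)-(j+\tfrac34)\,m\max\{R_j,\|u-\bar x_j\|\}.\tag{9}$$

An accepted move at level $j+1$ lowers $F$ by at least $(j+1)m\max\{R_{j+1},\|x^+-x\|\}$. Let $\ell$ be the sum of these maxima over that level. The total displacement is at most $\ell$ and the total decrease is at least $(j+1)m\ell$. Hence (9) forces $\ell<R_j$, and level $j+1$ accepts at most $R_j/R_{j+1}$ moves. Level 1 accepts at most $N/(mR_1)\le R_0/R_1$ moves.

Since $(K+\frac34)m<0.3$, the same argument bounds the length of the final walk, before its last step, by $R_K$. The walk therefore stops within $5R_K+1$ steps.

For every $j$ we have $\beta_{j-1}-\beta_j/2=\beta_K\le\frac12+2^{-K-1}$. The number of calls is at most

$$C\sum_{j=1}^K\Big(\frac{R_{j-1}}{R_j}+1\Big)T_j+CR_K\le CK^3N^{\beta_K}.\qquad∎$$

### A.4 Proof of Theorem 2

Every completed round lowers $F$ by at least $\frac1{10}\max\{R,\text{displacement}\}$. Thus there are at most $10N/R+1$ rounds, and at the start of each,

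$$0\le F(w_j)-F(x)<\gamma_j,\qquad\|x-w_j\|\le10\gamma_j.\tag{10}$$

The outcome of probe $j$ is determined by $w_j$, whether or not the probe is run. Call the probe *terminal* if it would stop the algorithm. Otherwise $\|u_j\|\le1$ and $F(z_j)\le F(w_j)-0.3\ell_j$. In that case, let $r_j$ be the component of $u_j$ orthogonal to the span of list $j$ at the start of the round.

*Claim. In a stuck round, either some probe is terminal, or $\langle r_i,r_j\rangle>\eta^2/8$ for some $i<j$.*

Suppose that neither holds. Then $\|\frac1h\sum_jr_j\|^2\le\frac1h+\frac{\eta^2}8\le\frac{\eta^2}4$. The point

$$u=x+\frac Rh\sum_{j=1}^h\frac{z_j-x}{\ell_j}$$

is a convex combination of $x,z_1,\dots,z_h$. By (2) and (10), for large $N$,

$$F(u)\le F(x)-(0.3-\eta/20)R+\sigma\le F(x)-R/4.$$

Moreover,

$$\frac{u-x}R=\frac1h\sum_j(u_j-r_j)+\frac1h\sum_jr_j+\frac1h\sum_j\frac{w_j-x}{\ell_j}.$$

The first term lies in the unit ball of $V$, and each of the other two has norm at most $\eta/2$. Hence $u\in B=B(x+R\zeta,2\eta R)$ for some net point $\zeta$.

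For this ball, the error in (5) is at most $40\eta^2R+0.032R+C(1+\sigma)\lceil\sqrt R\rceil\le R/20$ for large $N$. So $F(x)-F(x^+)\ge R/5+\operatorname{dist}(x^+,B)$. Since $\|x^+-x\|\le2R+\operatorname{dist}(x^+,B)$, the point $x^+$ passes the test. This proves the claim.

Before the random selection, assign each stuck round one type given by the claim: type $j$ for a terminal probe, or type $(i,j)$ for a correlated pair. Let $Z_j$ and $Z_{ij}$ be the expected numbers of rounds of each type, and let $Z$ be their sum.

Selecting $j$ in a round of type $j$ stops the algorithm. Hence $Z_j\le b^j\le N/b^3$.

Fix $i<j$. Cut the sequence of rounds whenever list $i$ is emptied, the anchor $w_j$ changes, or $j$ is selected. The expected number of resulting stretches is at most

$$1+b^{-i}Z/M+N/\gamma_j+b^{-j}Z.$$

Within a stretch, $r_j$ is fixed and list $i$ only grows. The vectors $r_i$ from rounds in which $i$ is selected are therefore mutually orthogonal, with norms at most 1. By Bessel's inequality, at most $64/\eta^4$ of these rounds have type $(i,j)$. The expected total number of rounds of type $(i,j)$ in which $i$ is selected is $b^{-i}Z_{ij}$. Using $\gamma_j\le N$, we get

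$$Z_{ij}\le\frac{64}{\eta^4}\Big(\frac{2N}{b^3}+\frac ZM+\frac Zb\Big).$$

For large $N$ we have $b\ge M$. Summing over all types and absorbing the terms in $Z$ gives $Z\le C_\sigma N/b^3$.

Since $\dim V\le hM$, step 1 costs at most $C_\sigma b$ calls per round. Step 3 costs at most $C(R+\sum_jb^{-j}\gamma_j/\eta)\le C_\sigma b^2$ calls in conditional expectation. The expected total is at most $C_\sigma N/b=C_\sigma N^{1-1/(h+3)}$, and $h+3\le C\sigma$. ∎

## B Lower Bounds

### B.1 Proof of Lemma 3

Let $\rho=C_2G$, where $C_2\ge1$ is an absolute constant fixed in Step 3, and let $\Gamma=40\rho/s$. Write $x^{(k)}$ for block $k$ and $x_{\ge k}=x-\Pi_{k-1}x$. Write $x^-=\max\{-x,0\}$, taken coordinatewise.

**Step 1: smoothing.** Let $H(t)=t^2/2$ for $t\le2G$, and $H(t)=2Gt-2G^2$ otherwise. Define

$$\varphi(x)=\min_{y\ge0}\big\{H(\|y-x\|)-\Gamma\psi(y/\Gamma)\big\}.$$

This infimal convolution is convex and $2G$-Lipschitz, has a 1-Lipschitz gradient, and satisfies $-\Gamma\le\varphi(x)\le2G\|x\|$. Let $y$ be a minimizer and $t=\|y-x\|$. Then

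$$a:=-\nabla\varphi(x)=\min\{1,2G/t\}\,(y-x)$$

is a supergradient of $\psi$ at $y/\Gamma$. In particular $a\ge0$. We claim that

$$\|x_{\ge k}\|\le3\rho\quad\Longrightarrow\quad\|\Pi_ka\|\ge1.\tag{11}$$

If $t\le30\rho$, then $\|y_{\ge k}\|\le33\rho<\Gamma s$, and (C2) applies. Otherwise compare $y$ with $\Pi_{k-1}y$ in the minimum. By (C1),

$$2Gt-2G^2\le2G\big(\|\Pi_{k-1}(y-x)\|+3\rho\big)+G(t+3\rho).$$

Thus $\|\Pi_{k-1}(y-x)\|\ge t/2-5.5\rho\ge t/4$, and $\|\Pi_ka\|\ge G/2\ge1$.

**Step 2: gates.** Let $S(x)$ be coordinatewise soft thresholding at level $D^{-1/2}$, so that $\|x-S(x)\|\le1$. Put $r_k=\|S(x)_{\ge k}\|$. Fix a smooth nondecreasing $\chi$ that equals 0 on $(-\infty,1]$ and 1 on $[4,\infty)$. Define

$$\chi_1=1,\qquad\chi_k(x)=\chi(r_{k-1}^2/\rho^2)\quad(k\ge2),\qquad\Theta(x)^{(k)}=\chi_k(x)\,x^{(k)},$$

$$F_0(x)=\varphi(\Theta(x))+\tfrac12\|S(x)^-\|^2.$$

The last term is convex and has a 1-Lipschitz gradient.

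Let $J=\{k\ge2:r_{k-1}<2\rho\}$, a final segment of the indices. Outside $J$ we have $\chi_k=1$ and $\nabla\chi_k=0$. For $k\in J$ we have $\|x_{\ge k-1}\|\le3\rho$ and

$$\nabla\chi_k=c_kS(x)_{\ge k-1},\qquad0\le c_k\le C/\rho^2.\tag{12}$$

Thus $\|\nabla\chi_k\|\le C/\rho$, and $\nabla\chi_k$ is $(C/\rho^2)$-Lipschitz. The blocks indexed by $J$ have total norm at most $3\rho$, so $\|\Theta(x)-x\|\le3\rho$.

Block $k$ of $\Theta'(x)w$ is $\chi_kw^{(k)}+\langle\nabla\chi_k,w\rangle x^{(k)}$. Hence $\|\Theta'(x)\|\le C$ and $\|\Theta'(x)x-\Theta(x)\|\le C\rho$. Along a line with direction $v$, the derivative of this block is, almost everywhere,

$$\langle\nabla\chi_k,v\rangle w^{(k)}+\langle\nabla\chi_k,w\rangle v^{(k)}+\langle\partial_v\nabla\chi_k,w\rangle x^{(k)}.$$

It vanishes outside $J$, so the full derivative has norm at most $C\|v\|\|w\|/\rho$. Thus $\Theta'$ is $(C/\rho)$-Lipschitz.

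It follows that $\nabla F_0$ is $C$-Lipschitz and that $F_0$ is $12G\rho$-convex. Convexity gives $\langle\nabla\varphi(\Theta(x)),\Theta(x)\rangle\ge\varphi(\Theta(x))-\varphi(0)\ge-\Gamma$, so we also have

$$-\Gamma\le F_0(x)\le2G\|x\|+\tfrac12\|x\|^2,\qquad\|\nabla F_0(x)\|\le CG+\|x\|,\qquad\langle\nabla F_0(x),x\rangle\ge-\Gamma-CG\rho.\tag{13}$$

Suppose that all coordinates in blocks $k,\dots,n$ have absolute value below $D^{-1/2}$. Then $S$ vanishes on these blocks and $\chi_i=0$ for $i>k$. Hence

$$F_0=F_0\circ\Pi_k\quad\text{in a neighborhood of }x.\tag{14}$$

**Step 3: the gradient stays large.** We show that

$$r_n<2\rho\quad\Longrightarrow\quad\|\nabla F_0(x)\|\ge\tfrac12.\tag{15}$$

Let $k_0$ be the first index with $r_{k_0}<2\rho$. Then $\chi_k=1$ for $k\le k_0$, and $\|\Theta(x)_{\ge k_0}\|\le3\rho$. With $a=-\nabla\varphi(\Theta(x))\ge0$, write $-\nabla F_0=v+E$, where

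$$v=(\chi_ka^{(k)})_k+S(x)^-,\qquad E=\sum_{k\in J}\langle a^{(k)},x^{(k)}\rangle\nabla\chi_k.$$

Both summands of $v$ are nonnegative. By (11), $\|v\|\ge\max\{1,\|x^-\|-1\}$.

By (12), $E^{(i)}=\lambda_iS(x)^{(i)}$, where $\lambda_i=0$ for $i<k_0$. Since $a\ge0$ and $\|a\|\le2G$,

$$-CG\|x^-\|/\rho^2\le\lambda_i\le CG/\rho.$$

An entry of $E$ is negative only if $\lambda_i$ and the entry of $S(x)$ have opposite signs. Using $r_{k_0}<2\rho$, we get $\|E^-\|\le CG\|x^-\|/\rho$. This constant does not depend on $C_2$, so we can fix $C_2$ with $\|E^-\|\le\|x^-\|/4$. Since $v\ge0$,

$$\|\nabla F_0(x)\|\ge\|v\|-\|E^-\|\ge\max\{1,\|x^-\|-1\}-\tfrac14\|x^-\|\ge\tfrac12.$$

**Step 4: distant queries.** Let $R=C(\Gamma+G^2)$ with $C$ large, and let $\tau=R^2/2$. Let $\mu(t)$ equal $0$ for $t\le-1$, $(t+1)^2/4$ for $|t|\le1$, and $t$ for $t\ge1$. The smoothed maximum

$$\mathcal M(p,q)=p+\tau\mu((q-p)/\tau)$$

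is convex, and its partial derivatives are nonnegative and sum to 1. For $U\in\mathbb R^{d\times D}$ with orthonormal columns, set

$$F_U(x)=\mathcal M\big(F_0(U^\top x),\,\|x\|^2-R^2\big).$$

This function is $12G\rho$-convex. By (13), $F_U(0)=F_0(0)\le0$ and $F_U\ge-\Gamma$. Also $F_U(x)=\|x\|^2-R^2$ for $\|x\|\ge3R$. For $\|x\|\le3R$, both arguments of $\mathcal M$ have gradients of norm $O(R)$, while $\nabla\mathcal M$ is $O(R^{-2})$-Lipschitz. Hence $\nabla F_U$ is $C$-Lipschitz.

Suppose that $U^\top x$ satisfies the hypothesis of (15). We claim that $\|\nabla F_U(x)\|>1/20$. Write

$$\nabla F_U(x)=(1-\pi)U\nabla F_0(U^\top x)+2\pi x,\qquad\pi\in[0,1].$$

The claim is clear if $\pi=0$. If $\pi>0$, then $\|x\|^2>R^2/2-\Gamma\ge R^2/4$. By (13), the radial component of $\nabla F_U(x)$ is then at least $2\pi\|x\|-1/20$. If the claim failed, we would have $2\pi\|x\|\le1/10$, and hence $\pi\le1/2$. But then (15) gives $\|\nabla F_U(x)\|\ge1/4-1/10$, a contradiction.

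**Step 5: random rotation.** Take an algorithm that starts at 0 and makes at most $n-1$ calls. Pad it to exactly $n-1$ calls, and regard its output as query $n$. Draw $U$ uniformly.

In an auxiliary run, answer query $k$ using the function $\mathcal M(F_0(\Pi_kU^\top x),\|x\|^2-R^2)$. The query $x_k$ of this run depends only on the algorithm's randomness and the first $k-1$ blocks of columns of $U$. Given these, every later column $U_j$ is uniform on the unit sphere of a subspace of dimension at least $d-D$. By Markov's inequality,

$$\Pr\big(\|x_k\|\le3R,\ |\langle U_j,x_k\rangle|\ge D^{-1/2}\big)\le\frac{9R^2D}{d-D}.$$

If $d\ge D+36R^2nD^2$, then with probability at least $3/4$ none of these events occurs.

In that case the auxiliary answers equal the true ones. For $\|x_k\|\le3R$ this follows from (14), and outside that ball both functions equal $\|x\|^2-R^2$. The two runs therefore coincide. The output either lies outside the ball or has $r_n=0$, so its gradient has norm greater than $1/20$.

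Thus, for some $U$, the algorithm fails with probability at least $3/4$ at accuracy $1/20$. The instance has $L\le C$, $\Delta\le\Gamma\le CG/s$ and $\delta\le CG^2$. Rescaling proves the lemma. ∎

### B.2 Proof of Lemma 4

Formulas (6) and (7) use only minima, convex combinations and addition of positive multiples of coordinates. Both outputs are therefore continuous, concave and nondecreasing in $(p,q,y)$. Adding a constant to $p$ and $q$ adds it to both outputs. For $p\le q$ and $y\ge0$, induction gives

$$p\le p'\le q'\le q,\qquad\mathcal G_i(p,q,0)=(p,p).\tag{16}$$

The leaf counts satisfy $n_0=n_1=1$ and $n_i=n_{i-1}+n_{i-2}$, so $n_h\ge\omega^{1-h}$.

**Proof of (C1).** Let $v$ be a leaf. Obtain $\bar y$ from $y$ by setting coordinate $v$ and all later coordinates to zero. We prove by induction that

$$q'(y)\le p'(\bar y)+3y_v+\kappa\sum_{w\text{ ancestor of }v}y_w.\tag{17}$$

For a single leaf this is immediate. At an internal node, the coordinate $t$ comes after $v$, so

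$$p'(\bar y)=\theta p_2(\bar y)+(1-\theta)p,\qquad q'(y)\le\theta q_2(y)+(1-\theta)p+\kappa t.$$

If $v$ is in the right subtree, $(p_1,q_1)$ is the same for $y$ and $\bar y$, and the induction hypothesis bounds $q_2(y)-p_2(\bar y)$. If $v$ is in the left subtree, (16) gives $q_2(y)-p_2(\bar y)\le q_1(y)-p_1(\bar y)$, and the hypothesis bounds the right side. In both cases the factor $\theta$ cancels the division of the coordinates by $\theta$. This proves (17).

A leaf has at most $h$ ancestors, all of which come after it. Since $p'\le q'$ and $9+h\kappa^2\le G^2$, Cauchy–Schwarz gives (C1).

**Proof of (C2).** Fix $y\ge0$. Call a coordinate *open* if, at its own node, the first argument of the minimum in (6) or (7) is strictly smaller than the second. We use three facts.

*(a) The right partial derivative of $\psi$ is at least 1 in an open leaf, and at least $(\eta h)^{-1/2}$ in an open internal coordinate.*

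At the coordinate's own node, both outputs increase at rate at least $3\omega^2\ge1$ for a leaf, and at least $\eta\omega^2\kappa\ge(\eta h)^{-1/2}$ for an internal coordinate. By monotonicity and the translation property, a common lower bound on the increase of $p_1,q_1$ passes to $p_2,q_2$. At each ancestor the factors $\theta$ and $1/\theta$ cancel, so the bound reaches the root.

*(b) If a subtree has no open leaf and $\nu$ open internal coordinates, then $q'-p'\ge\omega4^{-\nu}(q-p)$.*

For a single leaf that is not open, $q'-p'=\omega(q-p)$. At an internal node,

$$q'-p'=\theta(q_2-p_2)+(1-\theta-\eta\omega^2)(r-p).$$

If $t$ is not open, then $r=q$, and induction gives $q_2-p_2\ge\omega^24^{-\nu}(q-p)$. The claim follows from the identity $\theta\omega^2+1-\theta-\eta\omega^2=\omega$. If $t$ is open, induction gives $q_2-p_2\ge\omega^24^{1-\nu}(q-p)$, and the claim follows from $\theta\omega\ge1/4$.

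*(c) Let $v$ be a leaf of $\mathcal G_i$ at depth $e$, with input interval $[p_v,q_v]$. If no open leaf and $\nu$ open internal coordinates precede $v$, then $\theta^e(q_v-p_v)\ge\theta^i4^{-\nu}(q-p)$.*

This is clear for $i\le1$. If $v$ is in the left subtree, induction gives the factor $\theta\cdot\theta^{i-1}4^{-\nu}$. If $v$ is in the right subtree, induction and (b) give $\theta\cdot\theta^{i-2}\cdot\omega4^{-\nu}\ge\theta^i4^{-\nu}$.

Now let $v$ be leaf $k$, and suppose that $\|y-\Pi_{k-1}y\|<s$, so that $y_v<s$. A supergradient dominates the right partial derivatives coordinatewise. If an earlier leaf is open, or at least $\eta h$ earlier internal coordinates are open, then (a) gives $\|\Pi_ka\|\ge1$. Otherwise (c) gives $\theta^e(q_v-p_v)\ge3s>3y_v$. The value of coordinate $v$ at its own node is $y_v/\theta^e$, so $v$ is open and (a) applies again. ∎

### B.3 Proof of Theorem 3

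**Part 1.** Take $\eta=(25C_0/\sigma)^{1/3}$, which is at most $1/4$ for large $\sigma$. Lemma 4 then gives $C_0G^2=\sigma$ and

$$1/s\le3\omega^{-h}e^{3\eta h}\le3(\omega^{-h})^{1+7\eta}.$$

Let $h\ge1$ be the largest integer with $3C_0G(\omega^{-h})^{1+7\eta}\le N$. It exists because $N\ge\sigma\ge C$. By Lemma 3 and the maximality of $h$,

$$Q(N,\sigma)\ge\omega^{1-h}\ge c\,(N/\sqrt\sigma)^{1/(1+7\eta)}\ge c\,(N/\sqrt\sigma)^{1-7\eta}.$$

**Part 2.** Let $n=2^h$ and $G=h+1$. Take one coordinate $y_I$ for each dyadic interval $I\subseteq\{1,\dots,n\}$, and let block $k$ consist of the intervals with right endpoint $k$. Define

$$\psi(y)=\min\Big\{1,\ \min_{1\le i\le n}\Big(\frac{i-1}n+\sqrt G\sum_{I\ni i}y_I\Big)\Big\}.$$

Each $i$ lies in exactly $G$ intervals, so $\psi$ is $G$-Lipschitz and (C1) holds.

Let $s=1/(Gn)$, and suppose that $\|y-\Pi_{k-1}y\|<s$. The $k$-th affine piece is then below $k/n$, so only pieces with $i\le k$ are active. Let $v$ be the indicator vector of a partition of $\{1,\dots,k\}$ into at most $G$ dyadic intervals. Then $v=\Pi_kv$, and every active piece increases along $v$ at rate $\sqrt G\ge\|v\|$. This proves (C2).

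Choose the largest $h$ with $C_0(h+1)^22^h\le N$. Then $C_0G^2\le C\log^2N\le\sigma$, and Lemma 3 gives $Q(N,\sigma)\ge n\ge cN/\log^2N$.

In both parts $D<2n$, and the dimension required in Step 5 of Section B.1 is polynomial in $N$. The instances have $g=0$ and are coercive by Step 4. ∎
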